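# The subgradient extragradient method for mixed equilibrium problems when the half-space cuts off the solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Farid's subgradient extragradient method for mixed equilibrium problems, the half-space used in the second step need not contain any solution. We ask whether the method converges nevertheless. We consider solvable problems with a 2-monotone bifunction and a constant step size $r$, and take the second resolvent over the intersection of the half-space with the feasible set. For unconstrained problems this is exactly Farid's method. If the operator is $\alpha$-inverse strongly monotone and $L$-Lipschitz and $r<\min\{1/L,2\alpha\}$, the method converges in every finite dimension. It converges weakly in every Hilbert space if, in addition, the bifunction of the whole problem is 2-monotone. On the other hand, every infinite-dimensional Hilbert space carries a problem with $\alpha=1/L$ on which the iterates tend to infinity for all $r<1/L$. Periodic orbits in $\mathbb R^4$ show that the bound $r<2\alpha$ is necessary up to an absolute constant. The convergence proof rests on a general principle: in finite dimension, perturbations of an averaged iteration with a fixed point are summable whenever their squares are dominated by the decrease of the squared residual.

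**Keywords.** Mixed equilibrium problem; Subgradient extragradient method; 2-monotone bifunction; Inverse strongly monotone mapping; Averaged mapping.

**2020 Mathematics Subject Classification.** 47H05, 47J25, 49J40, 65K15.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, let $A:C\to H$, and let $F,\phi:C\times C\to\mathbb R$. Put
$$G(x,y)=F(x,y)+\phi(y,x)-\phi(x,x).$$
The *mixed equilibrium problem* asks for $x\in C$ with
$$G(x,y)+\langle Ax,y-x\rangle\ge 0,\quad\forall y\in C. \tag{1.1}$$
We write $\Gamma$ for its solution set. For $A=0$ this is the equilibrium problem of Blum and Oettli [2], and for $G=0$ it is a variational inequality.

In 1976, Korpelevich [10] solved monotone variational inequalities with two projections onto $C$ per iteration. In 2011, Censor, Gibali and Reich [5] replaced the second one by a projection onto a half-space containing $C$. In 2019, Farid [7] transferred this idea to (1.1). With $T_r^D$ denoting the resolvent of $G$ over a set $D$, his scheme with a constant step is
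$$\left.\begin{array}{l}
y^n=T_r^C(x^n-rAx^n),\\
Q_n=\{w\in H:\langle x^n-rAx^n-y^n,\,w-y^n\rangle\le0\},\\
x^{n+1}=T_r^{Q_n}(x^n-rAy^n).
\end{array}\right\} \tag{1.2}$$

When $G\ne0$, the normal of $Q_n$ contains a subgradient of $G(y^n,\cdot)$. Other extensions of [5], such as Hieu's [9], subtract the bifunction's subgradient so that the half-space contains $C$. In (1.2) the half-space can miss $\Gamma$ altogether. For example, take $C=H=\mathbb R$, $G(x,y)=y-x$, $Ax=x-1$, $r<1$ and $x^0=-1$. Then $\Gamma=\{0\}$ and $Q_0=(-\infty,r-1]$. The proof of the Fejér inequality in [7, Theorem 3.1] tests the second subproblem at a solution, so it does not apply. This raises the following question.

*Does the method converge even though its half-spaces may cut off the solutions?*

The method without the cut is well understood. Cai, Oikonomou and Zheng [4] proved that a residual decreases along Korpelevich's iteration. Tran-Dinh and Nguyen-Trung [12] and Upadhyaya, Latafat and Giselsson [13] obtained such inequalities for resolvents of 3-cyclically monotone operators, the counterpart of 2-monotone bifunctions. These analyses combine residual decrease with Fejér monotonicity. Here Fejér monotonicity fails, and even boundedness of the iterates is in question.

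Since $G$ is given only on $C\times C$, we take the second resolvent over $C\cap Q_n$ (see Remark 3.1). This changes nothing when $C=H$, as in both of our divergence theorems. For 2-monotone $G$ and $\Gamma\neq\emptyset$ we obtain the following answer.

1. Let $A$ be $\alpha$-inverse strongly monotone and $L$-Lipschitz, and let $r<\min\{1/L,2\alpha\}$. The iterates converge if $\dim H<\infty$. They converge weakly in any dimension if the left side of (1.1) is itself 2-monotone (Theorem 3.2).
2. Without the last assumption, in infinite dimension, they can tend to infinity for every $r<1/L$, even when $\alpha=1/L$ and $G$ is linear (Theorem 3.3).
3. In $\mathbb R^4$ there are periodic orbits with $A$ linear and strongly monotone, $rL$ arbitrarily small, and $r/\alpha$ bounded by an absolute constant (Theorem 3.4).

In particular, Theorems 3.1 and 3.2 of [7] do not hold as stated.

Our main tool is a summability lemma, which also applies to general perturbed fixed point iterations (Corollary 3.1). For such iterations, summability of the perturbations is usually an assumption; see [11] and [13, Theorem 3.2(i)]. The residual test of Giselsson, Fält and Boyd [8] allows arbitrary candidate points, but it requires a decrease by a fixed factor and yields convergence of the residuals. We deduce summability, and hence convergence of the iterates, from a quadratic sufficient decrease of the residual.

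Section 2 contains the definitions and the summability lemma. Section 3 contains the algorithm and the theorems, and Section 4 concludes.

## 2. Preliminaries

We write $P_D$ for the metric projection onto $D$ and $t_+=\max\{t,0\}$. Complex spaces are regarded as real Hilbert spaces.

**Definition 2.1.**

(i) $A$ is *$\alpha$-inverse strongly monotone* ($\alpha$-ism), where $\alpha>0$, if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ for all $x,y$.

(ii) $U$ is *$\kappa$-averaged*, where $0<\kappa<1$, if $I-U$ is $\frac1{2\kappa}$-ism.

(iii) $G$ is *2-monotone* if $G(x,y)+G(y,z)+G(z,x)\le0$ for all $x,y,z\in C$.

(iv) A set $Z\subset H\times H$ is *monotone* if $\langle p-p',y-y'\rangle\ge0$ for all $(y,p),(y',p')\in Z$. It is *3-cyclically monotone* if any three of its elements satisfy
$$\langle p,y-y'\rangle+\langle p',y'-y''\rangle+\langle p'',y''-y\rangle\ge0.$$

**Condition 2.1.** The bifunction $G$ is 2-monotone and $G(x,x)=0$ on $C$. It is convex and lower semicontinuous in the second argument, and upper semicontinuous along segments in the first.

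The assumptions of [7], with $F$ 2-monotone and with $\phi$ generalized skew-symmetric and convex in its first argument, imply Condition 2.1. Taking $z=y$ in (iii) shows that $G(x,y)+G(y,x)\le0$.

**Lemma 2.1** ([2, 6]). *Assume Condition 2.1. Let $D\subset C$ be nonempty, closed and convex, and let $r>0$. For each $z\in H$ there is exactly one point $x=T_r^Dz\in D$ such that*
$$\langle z-x,y-x\rangle\le rG(x,y),\quad\forall y\in D. \tag{2.1}$$
*The mapping $T_r^D$ is firmly nonexpansive.*

**Lemma 2.2** (see [1, Chapters 4 and 5]). *Let $U:C\to C$ be nonexpansive with a fixed point. If $x_k\in C$, $x_k-Ux_k\to0$ and $\sum_k\|x_{k+1}-Ux_k\|<\infty$, then $\{x_k\}$ converges weakly to a fixed point of $U$.*

Indeed, $\|x_k-u\|$ converges for every fixed point $u$, so the demiclosedness principle and Opial's lemma apply.

The next lemma replaces Fejér monotonicity. It does not assume that $\{y_k\}$ is bounded.

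**Lemma 2.3.** *Let $\{y_k\},\{p_k\}\subset H$ and $u\in H$, and suppose that $Z=\{(y_k,p_k):k\ge0\}\cup\{(u,0)\}$ is monotone. Let $\{v_k\}$ be nonnegative and nonincreasing, and put*
$$\varepsilon_k=(v_k^2-v_{k+1}^2)^{1/2},\qquad \xi_k=y_{k+1}-y_k+p_k.$$
*Assume that, for some $K\ge1$ and all $k$,*
$$K^{-1}v_k\le\|p_k\|\le Kv_k,\qquad \|p_{k+1}-p_k\|\le K\varepsilon_k,\qquad\|\xi_k\|\le K\varepsilon_k. \tag{2.2}$$
*Then $v_k\to0$. If, moreover, $\dim H<\infty$ or $Z$ is 3-cyclically monotone, then $\sum_k\varepsilon_k<\infty$ and $v_k=o(k^{-1/2})$.*

*Proof.* We may assume that $u=0$ and $v_0>0$. Thus $\langle p_k,y_k\rangle\ge0$ for all $k$. The symbol $\lesssim$ hides constants depending only on $K$.

*Step 1: $v_k\to0$.* By (2.2),
$$\|y_{k+1}\|^2+\|p_{k+1}\|^2\le\|y_{k+1}+p_{k+1}\|^2\le(\|y_k\|+2K\varepsilon_k)^2.$$
Induction gives
$$\Big(\|y_n\|^2+\sum_{k=1}^n\|p_k\|^2\Big)^{1/2}\le\|y_0\|+2K\sum_{k<n}\varepsilon_k. \tag{2.3}$$
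Since $\sum\varepsilon_k^2\le v_0^2$, the right side is $o(\sqrt n)$. The left side is at least $\sqrt n\,v_n/K$, so $v_n\to0$. If $\sum\varepsilon_k<\infty$, then (2.3) gives $\sum v_k^2<\infty$, and monotonicity of $\{v_k\}$ gives $v_k=o(k^{-1/2})$. It remains to prove that $\sum\varepsilon_k<\infty$.

*Step 2: blocks.* For $j\ge0$ put $h_j=2^{-j}v_0$ and $I_j=\{k:h_j/2<v_k\le h_j\}$. Each $I_j$ is a finite, possibly empty, interval of integers. Let $N_j$ be its cardinality, and set
$$R_j=h_j\sqrt{N_j},\qquad\rho_j=\|y_0\|+v_0+R_0+\dots+R_j.$$
Then $h_j\le2^{-j}\rho_j$, and the Cauchy–Schwarz inequality gives
$$\sum_{k\in I_j}\varepsilon_k\le R_j. \tag{2.4}$$
An index outside all blocks has $\varepsilon_k=0$. It therefore suffices to prove that
$$\sum_jR_j/\rho_j<\infty. \tag{2.5}$$
Indeed, the product of the positive numbers $\rho_{j-1}/\rho_j=1-R_j/\rho_j$ then has a positive limit, so $\{\rho_j\}$ is bounded.

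For nonempty $I_j$, let $I_j^+$ be $I_j$ together with the next integer. By (2.2)–(2.4),
$$\|y_k\|\le2K\rho_j,\qquad\|p_k\|\le Kh_j\qquad(k\in I_j^+).$$
For $k\in I_j$ we have $p_k=y_k-y_{k+1}+\xi_k$ and $\|y_k-y_{k+1}\|\le2Kh_j$. Also,
$$\langle p_k,y_k\rangle=\tfrac12\big(\|y_k\|^2-\|y_{k+1}\|^2+\|y_k-y_{k+1}\|^2\big)+\langle\xi_k,y_k\rangle.$$
Summing over the block and using $R_j\le\rho_j$, we get
$$\Big\|\sum_{k\in I_j}p_k\Big\|\lesssim\rho_j,\qquad\sum_{k\in I_j}\langle p_k,y_k\rangle\lesssim\rho_j^2. \tag{2.6}$$

*Step 3: the case $\dim H=d<\infty$.* We show that distant blocks with large $R_j/\rho_j$ use nearly orthogonal directions. Let $i<j$, with $I_i$ and $I_j$ nonempty. For $k\in I_i$ and $l\in I_j^+$, monotonicity of $Z$ gives
$$\langle p_k,y_l\rangle\le\langle p_k,y_k\rangle+4K^2h_j\rho_j.$$
The right side is nonnegative. If $t\le m$ and $m\ge0$, then $|t|\le2m-t$. Summing this over $k$ and using both parts of (2.6) yields
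$$\sum_{k\in I_i}|\langle p_k,y_l\rangle|\lesssim(\rho_i+N_ih_j)\rho_j\qquad(l\in I_j^+). \tag{2.7}$$

Write $I_j=\{a,\dots,b\}$. Fix $k\in I_i$ and put $c_l=\langle p_k,p_l\rangle$, $z_l=\langle p_k,y_l\rangle$. Since $c_l=z_l-z_{l+1}+\langle p_k,\xi_l\rangle$, summation by parts gives
$$\sum_{l=a}^bc_l^2=c_az_a-c_bz_{b+1}+\sum_{l=a+1}^b(c_l-c_{l-1})z_l+\sum_{l=a}^bc_l\langle p_k,\xi_l\rangle.$$
Here $|c_l|\lesssim h_ih_j$ and $|c_l-c_{l-1}|\lesssim h_i\varepsilon_{l-1}$, uniformly in $k$. We sum over $k$ and use (2.4), (2.7) and $h_j\le R_j$:
$$\sum_{k\in I_i}\sum_{l\in I_j}\langle p_k,p_l\rangle^2\lesssim h_iR_j(\rho_i+N_ih_j)\rho_j+R_i^2h_jR_j.$$
The matrices
$$W_j=\frac{\sum_{k\in I_j}p_kp_k^{\mathsf T}}{\sum_{k\in I_j}\|p_k\|^2}$$
are positive semidefinite and have trace one. The denominator is at least $R_j^2/(4K^2)$, so
$$\operatorname{tr}(W_iW_j)\lesssim\frac{\rho_j}{R_j}\Big(\frac{h_i\rho_i}{R_i^2}+\frac{h_j}{h_i}\Big)+\frac{h_j}{R_j}.$$

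For $0<\eta\le1$ let $J_\eta=\{j:R_j\ge\eta\rho_j\}$. It follows that, for some $K_1\ge1$ depending only on $K$,
$$\operatorname{tr}(W_iW_j)\le K_1\eta^{-3}(2^{-i}+2^{i-j})\qquad(i<j,\ \ i,j\in J_\eta).$$
Put $q=\lceil\log_2(4dK_1\eta^{-3})\rceil$. Suppose that $J_\eta$ has more than $2dq$ elements. Then it contains $2d$ indices that are all at least $q$ and differ pairwise by at least $q$. Any two of them satisfy $\operatorname{tr}(W_iW_j)\le1/(2d)$. Let $W$ be the sum of the corresponding matrices. The trace argument familiar from Welch's bound [14] gives
$$4d=\frac{(\operatorname{tr}W)^2}{d}\le\operatorname{tr}(W^2)\le2d+(2d-1),$$
a contradiction. Hence $J_{2^{-m}}$ has $O(m)$ elements as $m\to\infty$, and
$$\sum_jR_j/\rho_j\le\sum_{m\ge1}2^{1-m}\,\#J_{2^{-m}}<\infty.$$

*Step 4: the 3-cyclically monotone case.* Fix $j$ and let $m=\lfloor\sqrt{N_j}/(32K^4)\rfloor$. If $m=0$, then $R_j\lesssim h_j\le2^{-j}\rho_j$. Suppose that $m\ge1$, and let $l,l+m\in I_j$. The cycle through $(y_{l+m},p_{l+m})$, $(y_l,p_l)$ and $(0,0)$ gives
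$$\langle p_{l+m},y_l-y_{l+m}\rangle\le\langle p_l,y_l\rangle.$$
By (2.2), $\|y_l-y_{l+m}-mp_{l+m}\|\le2Km\sum_{s=l}^{l+m-1}\varepsilon_s$. Therefore
$$\frac{mh_j^2}{4K^2}\le\langle p_l,y_l\rangle+2K^2h_jm\sum_{s=l}^{l+m-1}\varepsilon_s.$$
We sum over the $N_j-m\ge N_j/2$ admissible values of $l$ and use (2.4):
$$\frac{N_jmh_j^2}{8K^2}\le\sum_{l\in I_j}\langle p_l,y_l\rangle+2K^2h_j^2m^2\sqrt{N_j}.$$
By the choice of $m$, the last term is at most half of the left side. Now (2.6) gives $N_j^{3/2}h_j^2\lesssim\rho_j^2$, that is, $R_j^3\lesssim h_j\rho_j^2\le2^{-j}\rho_j^3$. This proves (2.5). $\square$

## 3. Main results

**Algorithm 3.1.**

**Initialization:** Choose $r>0$ and $x^0\in C$.

**Iterative step:** Compute
$$y^n=T_r^C(x^n-rAx^n),$$
form the set
$$Q_n=\{w\in H:\langle x^n-rAx^n-y^n,\,w-y^n\rangle\le0\},$$
and put
$$x^{n+1}=T_r^{C\cap Q_n}(x^n-rAy^n).$$

**Remark 3.1.** If $C\ne H$ and the data are defined on all of $H$, one could take the last resolvent over the whole of $Q_n$. A solution then need not even be a fixed point of the iteration. Let
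$$C=\{x\in\mathbb R^2:x_2\le0\},\qquad G(x,y)=y_1-x_1,\qquad Ax=x-(1,1).$$
Then $\Gamma=\{0\}$, but $x^n=0$ gives $y^n=0$, $Q_n=\{w:w_1+w_2\le0\}$ and $x^{n+1}=(-r/2,r/2)$. The iteration map is continuous near $0$, so no orbit of that version converges to the solution.

We use the notation
$$d^n=x^n-y^n,\qquad\delta^n=x^{n+1}-y^n,\qquad b^n=d^n-rAx^n,$$
$$w^n=r(Ax^n-Ay^n),\qquad a^n=r(Ax^n-Ax^{n+1}),\qquad g^n=b^n-b^{n+1}.$$
Note that $d^n-d^{n+1}=a^n+g^n$.

As in [4, 12, 13], our first estimate comes from adding three resolvent inequalities. We choose them so that the second subproblem is tested only at $y^n$. Consequently, **Theorems 3.1 and 3.2 hold for any closed convex sets $Q_n$ containing $y^n$.**

**Theorem 3.1.** *Let $G$ satisfy Condition 2.1 and let $A:C\to H$ be $L$-Lipschitz. The sequences generated by Algorithm 3.1 satisfy $\|\delta^n\|\le\|w^n\|$ and*
$$\|d^n\|^2-\|d^{n+1}\|^2\ge2(1-rL)\|\delta^n\|^2+\|g^n\|^2+2\langle a^n,x^n-x^{n+1}\rangle-\|a^n\|^2. \tag{3.1}$$

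*Proof.* We have $x^n-rAy^n-x^{n+1}=b^n+w^n-\delta^n$ and $y^n\in C\cap Q_n$. Hence (2.1) gives
$$\langle b^n+w^n-\delta^n,y^n-x^{n+1}\rangle\le rG(x^{n+1},y^n), \tag{3.2}$$
$$\langle b^k,z-y^k\rangle\le rG(y^k,z),\quad\forall z\in C,\ k\ge0. \tag{3.3}$$
Adding (3.2) and (3.3) with $(k,z)=(n,x^{n+1})$ gives $\|\delta^n\|^2\le\langle w^n,\delta^n\rangle$. This proves the first claim.

Next add (3.2) and the two instances $(k,z)=(n,y^{n+1})$ and $(k,z)=(n+1,x^{n+1})$ of (3.3). By 2-monotonicity,
$$\langle g^n,d^{n+1}\rangle\ge\|\delta^n\|^2-\langle w^n,\delta^n\rangle. \tag{3.4}$$
Since $d^n-a^n=d^{n+1}+g^n$ and $d^n=x^n-x^{n+1}+\delta^n$,
$$\|d^n\|^2-\|d^{n+1}\|^2=\|g^n\|^2+2\langle g^n,d^{n+1}\rangle+2\langle a^n,\delta^n\rangle+2\langle a^n,x^n-x^{n+1}\rangle-\|a^n\|^2.$$
Inequality (3.1) follows from (3.4) and $\|a^n-w^n\|\le rL\|\delta^n\|$. $\square$

**Theorem 3.2.** *Let $G$ satisfy Condition 2.1, let $A:C\to H$ be $\alpha$-ism and $L$-Lipschitz, and let $\Gamma\ne\emptyset$. Let $\{x^n\}$ and $\{y^n\}$ be generated by Algorithm 3.1 with $0<r<\min\{1/L,2\alpha\}$. Then $\|x^n-y^n\|$ is nonincreasing and tends to $0$. Suppose also that one of the following holds:*

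(a) *$\dim H<\infty$;*

(b) *the bifunction $\widehat G(x,y)=G(x,y)+\langle Ax,y-x\rangle$ is 2-monotone.*

*Then*
$$\sum_n\|x^{n+1}-y^n\|<\infty,\qquad\|x^n-y^n\|=o(n^{-1/2}),$$
*and $\{x^n\}$ and $\{y^n\}$ converge weakly to the same point of $\Gamma$.*

*Proof.* The last two terms of (3.1) add up to at least $(2\alpha/r-1)\|a^n\|^2$. Hence $\|d^n\|$ is nonincreasing. Put $e_n=(\|d^n\|^2-\|d^{n+1}\|^2)^{1/2}$. By (3.1) and $\|w^n\|\le\|a^n\|+\|\delta^n\|$, there is a constant $K_0$ such that
$$\|\delta^n\|+\|g^n\|+\|a^n\|+\|w^n\|\le K_0e_n,\quad\forall n\ge0. \tag{3.5}$$

Set $p^n=b^n+rAy^n=d^n-w^n$ and $v_n=(\|d^n\|^2+\|d^{n+1}\|^2)^{1/2}$. Then $\varepsilon_n^2=e_n^2+e_{n+1}^2$, and
$$(1-rL)\|d^n\|\le\|p^n\|\le2\|d^n\|,\qquad\|d^n\|\le v_n\le\sqrt2\,\|d^n\|,$$
$$p^{n+1}-p^n=w^n-w^{n+1}-a^n-g^n,\qquad y^{n+1}-y^n+p^n=\delta^n+a^n+g^n-w^n.$$
Together with (3.5), these relations give (2.2).

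Fix $u\in\Gamma$ and let $Z=\{(y^n,p^n):n\ge0\}\cup\{(u,0)\}$. By (3.3) and (1.1), each $(y,p)\in Z$ satisfies
$$\langle p,z-y\rangle\le r\widehat G(y,z),\quad\forall z\in C. \tag{3.6}$$
Adding two such inequalities shows that $Z$ is monotone. In case (b), adding three shows that it is 3-cyclically monotone. Lemma 2.3 and (3.5) now give all the assertions about $\|x^n-y^n\|$ and $\|x^{n+1}-y^n\|$.

Finally, $U=T_r^C(I-rA)$ is nonexpansive on $C$, its fixed point set is $\Gamma$, and $y^n=Ux^n$. Weak convergence follows from Lemma 2.2. $\square$

Condition (b) holds when $A$ is the gradient of a convex function. The restriction $r<1/L$ cannot be relaxed: for $C=H$, $G=0$, $A=LI$ and $r=1/L$, every orbit is constant. We now show that (a) and (b) cannot both be dropped.

**Theorem 3.3.** *Let $\dim H=\infty$, $C=H$ and $L>0$. There exist $c,x^0\in H$ and a $(1/L)$-ism mapping $A:H\to H$ with the following property. For $G(x,y)=\langle c,y-x\rangle$, the set $\Gamma$ is nonempty, and Algorithm 3.1 satisfies $\|x^n\|\to\infty$ for every $r\in(0,1/L)$.*

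*Proof.* By rescaling $A$, $G$ and $r$, we may take $L=4$. It suffices to treat $H=\mathbb R\times\mathbb R\times\ell^2(\mathbb C)$, since the mapping $M$ below can be extended by zero on an orthogonal complement.

*Step 1: the problem.* For $j\ge1$ let $\omega_j=4^{-j}$ and $\mu_j=\omega_j^2+i\omega_j$. Define $(S\zeta)_j=\mu_j\zeta_j$. Then $\langle S\zeta,\zeta\rangle\ge\frac12\|S\zeta\|^2$. Put
$$\chi_j(t)=\Big(\frac1{4j}-\Big|t-\frac1{2j}\Big|\Big)_+,\qquad\psi_j(te^{i\theta})=\frac{\omega_j^2}{6}\chi_j(t)\Big(1+\cos\frac{\theta}{\omega_j}\Big)\quad(t\ge0).$$
The function $\psi_j:\mathbb C\to[0,\infty)$ is well defined because $1/\omega_j$ is an integer. Its radial slope is at most $\omega_j^2/3$. Since $\chi_j(t)\le t$, its tangential slope is at most $\omega_j/6$. Thus $\psi_j$ is $(\omega_j/2)$-Lipschitz, and $\psi(\zeta)=\sup_j\psi_j(\zeta_j)$ satisfies
$$|\psi(\zeta)-\psi(\zeta')|\le\tfrac12\|S(\zeta-\zeta')\|. \tag{3.7}$$
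Define
$$M(s,z,\zeta)=(0,\ z-\psi(\zeta),\ S\zeta),\qquad c=(1,1,0),\qquad A=M-c.$$
If $Mx-Mx'=(0,m,v)$, then (3.7) gives
$$\langle Mx-Mx',x-x'\rangle\ge m^2-\tfrac12|m|\,\|v\|+\tfrac12\|v\|^2\ge\tfrac14(m^2+\|v\|^2).$$
Hence $A$ is $\frac14$-ism. Moreover, $\Gamma=M^{-1}(0)=\mathbb R\times\{0\}\times\{0\}$.

*Step 2: the iteration.* Fix $r\in(0,1/4)$. Since $T_r^Dx=P_D(x-rc)$, we have $b^n=rc$ and
$$y^n=x^n-rMx^n,\qquad x^{n+1}=y^n+w^n-\tfrac12\langle c,w^n\rangle_+\,c.$$
Start at $x^0=(0,0,(1/j)_{j\ge1})$ and write $x^n=(s_n,z_n,\zeta^n)$. The cut does not affect the third component, so
$$\zeta^n_j=(q_j)^n/j,\qquad q_j=1-r\mu_j+r^2\mu_j^2.$$
The identity
$$|1-t+t^2|^2=1-|t|^2+|t|^4-2|1-t|^2\operatorname{Re}t$$
shows that $|q_j|<1$. Also $q_j\ne0$, because $|r\mu_j|<1$. We may therefore write $q_j=e^{-\beta_j-i\omega_j\theta_j}$, where
$$\beta_j>0,\qquad\beta_j/\omega_j^2\to r+r^2/2,\qquad\theta_j\to r. \tag{3.8}$$

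Put
$$m_n=z_n-\psi(\zeta^n),\qquad\sigma_n=\langle c,w^n\rangle,$$
$$D_n=\psi(\zeta^{n+1})-\psi(\zeta^n),\qquad\kappa_n=\psi(\zeta^{n+1})-\psi(\zeta^n-rS\zeta^n).$$
Substitution into the iteration gives
$$s_{n+1}=s_n-\tfrac12(\sigma_n)_+,\qquad\sigma_n/r=rm_n+D_n-\kappa_n, \tag{3.9}$$
$$m_{n+1}-m_n=-(1/r-1)\sigma_n-\tfrac12(\sigma_n)_+-\kappa_n. \tag{3.10}$$
By (3.7) and (3.8),
$$\sum_n|\kappa_n|\le\sum_n\|S^3\zeta^n\|\le\sum_j\frac{|\mu_j|^3}{1-|q_j|}<\infty.$$
The sequence $\{m_n\}$ is bounded, because $r|m_n|\le\|d^n\|\le\|d^0\|$ by Theorem 3.2.

Suppose that $\sum(\sigma_n)_+<\infty$. Summing (3.10) then shows that the negative parts of $\sigma_n$ are summable too. By (3.10), $\{m_n\}$ has bounded variation, and (3.9) yields
$$\sum_n|D_n-D_{n-1}|<\infty. \tag{3.11}$$

*Step 3: (3.11) is false.* The term $\psi_j(\zeta_j^n)$ vanishes unless $n$ lies in
$$V_j=\big(\beta_j^{-1}\log\tfrac43,\ \beta_j^{-1}\log4\big).$$
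We have $\beta_j/\beta_{j+1}\to16>\log4/\log\frac43$. Hence, for large $j$, the interval $V_j$ is disjoint from all the others, and
$$\psi(\zeta^n)=\frac{\omega_j^2}6\,\chi_j(e^{-n\beta_j}/j)\,(1+\cos n\theta_j)\qquad(n\in V_j).$$

Consider the consecutive integers $n$ with $3/8\le e^{-n\beta_j}\le5/8$. There are $\beta_j^{-1}\log\frac53+O(1)$ of them, and $n\pm1\in V_j$ when $j$ is large. On this range the factor $\chi_j$ is at least $1/(8j)$, and it changes by at most $\beta_j/j$ per step. Therefore
$$|D_n-D_{n-1}|\ge\frac{\omega_j^2}{6j}\Big(\frac{1-\cos\theta_j}{4}\,|\cos n\theta_j|-4\beta_j\Big).$$
Now $|\cos n\theta|+|\cos(n+1)\theta|\ge|\sin\theta|$. By (3.8), these indices contribute at least $c_r/j$ to the sum in (3.11) for all large $j$, where $c_r>0$ does not depend on $j$. So that sum diverges.

It follows that $\sum(\sigma_n)_+=\infty$, and $s_n\to-\infty$ by (3.9). $\square$

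Without the cut, monotonicity of $A$ and $r<1/L$ suffice for convergence. The next theorem shows that, with the cut, a restriction of the form $r=O(\alpha)$ is unavoidable even in finite dimension.

**Theorem 3.4.** *There exist $c_0>0$ and a convex function $g:\mathbb R^4\to\mathbb R$ with Lipschitz gradient such that the following holds. For all $r>0$ and $L>0$ there are $\epsilon>0$ and a linear mapping $A$ on $\mathbb R^4$ that is strongly monotone, $L$-Lipschitz and $c_0r$-ism, for which Algorithm 3.1 with*
$$C=\mathbb R^4,\qquad G(x,y)=\epsilon\,(g(y)-g(x))$$
*has a nonconstant periodic orbit.*

This problem has a unique solution, since $A+\epsilon\nabla g$ is Lipschitz and strongly monotone. The orbit combines a slow and a fast rotation, and the cuts remove enough of the extragradient correction to sustain both. Convex functions with prescribed level-set normals have been used for other counterexamples by Bolte and Pauwels [3]. Our construction of $g$ is direct.

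*Proof.* Identify $\mathbb R^4$ with $\mathbb C^2$. For a large integer $k$, to be chosen below, put
$$\Omega=\operatorname{diag}(\Omega_1,\Omega_2)=\operatorname{diag}(1,k),\qquad z(s)=(e^{is},\,k^{-3/2}e^{iks}).$$
For a function $g$ with nonvanishing gradient, define
$$\nu(x)=\frac{\nabla g(x)}{\|\nabla g(x)\|},\qquad E(x)=\langle\nu(x),-\Omega^2x\rangle_+\,\nu(x),\qquad\gamma_j=-\frac1{2\pi}\int_0^{2\pi}\frac{E_j(z(s))}{z_j(s)}\,ds.$$

*Step 1: choice of $k$ and $g$.* We shall arrange that
$$\operatorname{Re}\gamma_j>\Omega_j^2/2\qquad(j=1,2). \tag{3.12}$$
For a unit vector $e=(e_1,e_2)\in\mathbb C^2$ let
$$f_j(s,e)=k^{-1/2}\langle e,-\Omega^2z(s)\rangle_+\,\Big\langle e_j,-\frac{z_j(s)}{|z_j(s)|}\Big\rangle.$$
These functions are continuous, and $|f_j|\le2$. The mean values of $f_1(s,\nu(z(s)))$ and $f_2(s,\nu(z(s)))$ over $[0,2\pi]$ are $k^{-1/2}\operatorname{Re}\gamma_1$ and $k^{-2}\operatorname{Re}\gamma_2$, respectively.

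Put $\lambda(s)=s/(2\pi)$ and $N(s)=(\lambda(s)e^{is/2},-e^{iks})$. For $e=N(s)/\|N(s)\|$ we have, uniformly in $s$,
$$f_1=-\frac{\lambda(s)\cos(s/2)}{1+\lambda(s)^2}+O(k^{-1/2}),\qquad f_2=\frac1{1+\lambda(s)^2}+O(k^{-1/2}). \tag{3.13}$$
The first main term has a mean $m_1>0$: pair $s$ with $2\pi-s$ and note that $\lambda/(1+\lambda^2)$ increases on $[0,1]$. The second has mean $\pi/4$. Let
$$\vartheta=\tfrac14\min\{m_1,\ \pi/4-1/2\}.$$
Fix $\eta>0$ with $4\eta/\pi<\vartheta$, and put $J=[\eta,2\pi-\eta]$.

Consider the affine functions $\ell_s(x)=\langle N(s),x-z(s)\rangle$. A direct computation gives
$$\ell_s(z(t))=-2\lambda(s)\sin\frac t2\,\sin\frac{t-s}2+k^{-3/2}\big(1-\cos k(t-s)\big).$$
For $s,t\in J$, the first term has the sign of $s-t$ and modulus at least $c_\eta|s-t|$, where $c_\eta>0$ depends only on $\eta$. The second term has modulus at most $k^{-1/2}|s-t|$. Fix $k$ so large that $k^{-1/2}<c_\eta$, the errors in (3.13) are less than $\vartheta$, and $k^{1/2}m_1>2$. Then $\ell_s(z(t))$ has the sign of $s-t$ on $J\times J$.

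For a partition $\eta=s_0<\dots<s_m=2\pi-\eta$ and $\tau>0$, set
$$g(x)=\sum_{l=1}^m\tau^l\big(\ell_{s_l}(x)\big)_+^2+\tau^{m+1}\operatorname{Im}x_1.$$
This function is convex and has a Lipschitz gradient. Its derivative with respect to $\operatorname{Im}x_1$ is at least $\tau^{m+1}$, so $\nu$ is Lipschitz.

If $s_{l-1}<t<s_l$, the first nonzero term of the sum at $z(t)$ has index $l$. Hence
$$\nu(z(t))\to N(s_l)/\|N(s_l)\|\qquad(\tau\to0).$$
Choose first a fine partition and then a small $\tau$. By uniform continuity and dominated convergence, replacing $N(t)/\|N(t)\|$ by $\nu(z(t))$ on $J$ changes each mean by less than $\vartheta$. Doing so outside $J$ changes it by at most $4\eta/\pi<\vartheta$. Thus $k^{-1/2}\operatorname{Re}\gamma_1>m_1/4$ and $k^{-2}\operatorname{Re}\gamma_2>1/2$, which gives (3.12).

*Step 2: one iteration.* Put $\theta_j^*=\gamma_j-\Omega_j^2/2$. By (3.12), there are $\mu>0$ and a closed ball $B\subset\mathbb C^2$ of positive radius centered at $\theta^*$ on which $\operatorname{Re}\theta_j\ge\mu$ for $j=1,2$. For $\theta\in B$ and a large integer $P$, take
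$$\omega=\frac{2\pi}P,\qquad\Theta=\operatorname{diag}(\theta_1,\theta_2),\qquad A=-i\omega\Omega+\omega^2\Theta,\qquad\epsilon=\omega^3,\qquad r=1.$$
One iteration from $x$ produces points $y$ and $x^+$ determined by
$$y=x-Ax-\omega^3\nabla g(y),\qquad x^+=P_Q\big(x-Ay-\omega^3\nabla g(x^+)\big),$$
where $Q=\{w:\langle\nu(y),w-y\rangle\le0\}$. For large $P$ both are fixed point equations for uniform contractions. Hence $x^+$ depends continuously on $(x,\theta)$.

The following estimates are uniform for $\|x\|\le2$ and $\theta\in B$. We have $y=x-Ax+O(\omega^3)$, and $x^+-y=O(\omega^2)$ by Theorem 3.1. Hence $x^+=P_Q(y+A^2x)+O(\omega^3)$. Since $A^2=-\omega^2\Omega^2+O(\omega^3)$ and $\nu(y)=\nu(x)+O(\omega)$,
$$\begin{aligned}
x^+&=(I-A+A^2)x-\omega^2E(x)+O(\omega^3)\\
&=e^{i\omega\Omega}\Big[x-\omega^2\big((\Theta+\tfrac12\Omega^2)x+E(x)\big)\Big]+O(\omega^3).
\end{aligned} \tag{3.14}$$

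*Step 3: closing the orbit.* Start at $x^0=z(0)$, whose norm is at most $\sqrt2$, and put $u^n=e^{-in\omega\Omega}x^n$. By (3.14), $u^{n+1}-u^n=O(\omega^2)$ as long as $\|x^n\|\le2$. For large $P$, induction gives $u^n=z(0)+O(\omega)$ for $0\le n\le P$. Since $E$ is locally Lipschitz,
$$u^{n+1}-u^n=-\omega^2\Big[(\Theta+\tfrac12\Omega^2)z(0)+e^{-in\omega\Omega}E(z(n\omega))\Big]+O(\omega^3).$$
Sum over $0\le n<P$ and replace the Riemann sum by its integral. Since $u^P=x^P$, we obtain
$$x_j^P-x_j^0=-2\pi\omega\,z_j(0)\big(\theta_j-\theta_j^*+O(\omega)\big)\qquad(j=1,2).$$
For large $P$, the continuous mapping
$$\theta\longmapsto\Big(\theta_j+\frac{x_j^P-x_j^0}{2\pi\omega z_j(0)}\Big)_{j=1,2}=\theta^*+O(\omega)$$
sends $B$ into itself. Brouwer's theorem gives $\theta\in B$ with $x^P=x^0$. The orbit is nonconstant because $x^1-x^0=i\omega\Omega z(0)+O(\omega^2)$.

For large $P$ we also have $\langle Ax,x\rangle\ge\mu\omega^2\|x\|^2$ and $\|A\|\le2k\omega$. Hence $A$ is $c_0$-ism with $c_0=\mu/(4k^2)$. Given arbitrary $r$ and $L$, choose $P$ so large that also $2k\omega\le rL$, and replace $(A,\epsilon)$ by $(A/r,\epsilon/r)$. With step size $r$, the iterates are unchanged. $\square$

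We close with two further consequences of Lemma 2.3. The first is the principle stated in the abstract.

**Corollary 3.1.** *Let $U:H\to H$ be averaged with a fixed point, let $c>0$, and let $\{x_k\}$ be any sequence satisfying*
$$\|x_{k+1}-Ux_{k+1}\|^2+c\,\|x_{k+1}-Ux_k\|^2\le\|x_k-Ux_k\|^2,\quad\forall k\ge0.$$
*If $\dim H<\infty$, then $\sum_k\|x_{k+1}-Ux_k\|<\infty$ and $\{x_k\}$ converges to a fixed point of $U$. If $\dim H=\infty$, there are such $U$, $c$ and $\{x_k\}$ with $\|x_k\|\to\infty$.*

*Proof.* Let $U$ be $\kappa$-averaged with fixed point $u$. Take $y_k=x_k$, $p_k=x_k-Ux_k$ and $v_k=\|p_k\|$. The set $Z$ is monotone, and $\xi_k=x_{k+1}-Ux_k$ satisfies $\|\xi_k\|\le\varepsilon_k/\sqrt c$. For $\Delta_k=p_k-p_{k+1}$, averagedness gives $\langle\Delta_k,p_k-\xi_k\rangle\ge\|\Delta_k\|^2/(2\kappa)$. Hence
$$\varepsilon_k^2=2\langle\Delta_k,p_k\rangle-\|\Delta_k\|^2\ge(\kappa^{-1}-1)\|\Delta_k\|^2-2\|\Delta_k\|\,\varepsilon_k/\sqrt c.$$
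Thus $\|\Delta_k\|$ is at most a constant multiple of $\varepsilon_k$, and Lemmas 2.3 and 2.2 apply.

For the last assertion, use the orbit of Theorem 3.3 with $U=I-rM$. By (3.1), it satisfies the hypothesis with $c=2(1-rL)$. $\square$

The second concerns the extragradient method without cuts. The estimates in [13] give $\sum_n n\|x^{n+1}-y^n\|^2<\infty$, which does not imply that the corrections are summable.

**Corollary 3.2.** *Let $\dim H<\infty$, let $G$ satisfy Condition 2.1, let $A$ be monotone and $L$-Lipschitz, and let $\Gamma\ne\emptyset$. If $0<r<1/L$ and $Q_n$ is replaced by $H$ in Algorithm 3.1, then $\sum_n\|x^{n+1}-y^n\|<\infty$.*

*Proof.* Put $s^n=x^n-x^{n+1}$, $\eta^n=r(Ax^{n+1}-Ay^n)$ and $q^{n+1}=s^n+\eta^n$. For $n\ge1$, the pair $(x^n,q^n)$ satisfies (3.6). Let $\gamma^n=q^n-d^n$. Adding (2.1) along the cycle $x^n,y^n,x^{n+1}$ gives $\langle\gamma^n,d^n\rangle\ge\langle w^n-\delta^n,s^n\rangle$. Monotonicity of $A$ gives $\langle w^n,s^n\rangle\ge\langle\eta^n,s^n\rangle$. Using $d^n=s^n+\delta^n$, we recover the known residual decrease (compare [4, 12]):
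$$\begin{aligned}
\|q^n\|^2&\ge\|\gamma^n\|^2+\|s^n\|^2+\|\delta^n\|^2+2\langle\eta^n,s^n\rangle\\
&\ge\|q^{n+1}\|^2+\|\gamma^n\|^2+(1-r^2L^2)\|\delta^n\|^2.
\end{aligned}$$
Moreover, $q^{n+1}-q^n=\eta^n-\delta^n-\gamma^n$ and $x^{n+1}-x^n+q^n=\delta^n+\gamma^n$. Hence Lemma 2.3 applies to $(x^n,q^n)_{n\ge1}$ with $v_n=\|q^n\|$, and it gives $\sum\|\delta^n\|<\infty$. $\square$

## 4. Conclusions

The half-spaces of (1.2) can exclude every solution and destroy Fejér monotonicity. With the second resolvent taken over $C\cap Q_n$, the method still solves finite-dimensional problems with a 2-monotone bifunction and an $\alpha$-ism, $L$-Lipschitz operator, provided that a solution exists and $r<\min\{1/L,2\alpha\}$. The same statement is false in infinite dimension, although weak convergence holds there when the whole bifunction is 2-monotone. The bound $1/L$ is exact, and the bound $2\alpha$ has the right order.

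We have not treated variable step sizes, the best constant in place of $2$, or the existence of periodic orbits for small $rL$ in dimensions two and three.
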